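\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\dm}{d_\infty^{\max}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sparse Tree Search with Near-Optimal Query Complexity\\
in POMDPs with Continuous Observation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
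Online planners for partially observable Markov decision processes (POMDPs) commonly handle continuous observations by weighting particles with their likelihoods. The guarantee behind this practice, proved for partially observable weighted sparse sampling (POWSS), assumes that every importance weight is at most a constant $K$. It spends on the order of $(|A|K^2/\epsilon^2)^D$ model queries to reach accuracy $\epsilon$ with $|A|$ actions and horizon $D$. This paper gives a multilevel version of POWSS that, for every fixed horizon, needs only $\tilde O\big((K+|A|)|A|^{D-1}/\epsilon^2\big)$ queries. Here $K$ only has to bound the second moment of the weights, averaged over observations, and no exact belief update is required. A lower bound shows that no algorithm can do better, apart from logarithmic factors in $|A|$ and $1/\epsilon$. With no condition on the weights at all, both the new algorithm and POWSS still converge to the optimum.
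\end{abstract}

\section{Introduction}

A partially observable Markov decision process (POMDP) describes an agent that must act on noisy evidence about its state \cite{KLC}. An online planner chooses each action by simulating a tree of possible futures. When observations are continuous, two simulations never share an observation, so practical planners such as POMCPOW \cite{SK} and DESPOT-$\alpha$ \cite{GHL} represent the belief at a node by particles weighted with the observation likelihood.

Lim, Tomlin and Sunberg \cite{LTS} analyzed this technique through partially observable weighted sparse sampling (POWSS). They assume that the density of the posterior with respect to the prior is at most a constant $\dm$ for every observation sequence. To estimate the optimal $Q$-values within $\epsilon$, their theorem asks for a width $C$ of order at least $(\dm/\epsilon)^2$. The algorithm then makes at least $(|A|C)^D$ simulator calls, where $A$ is the action set and $D$ is the horizon. The later theory of particle belief approximation \cite{LBKTS} has the same assumption and the same quadratic width.

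This leaves two difficulties. The assumption fails even for one Gaussian measurement of a Gaussian state. When it does hold, both $\dm$ and $1/\epsilon$ are raised to the power $2D$.

We address both with an algorithm called multilevel POWSS (ML-POWSS). Let $K$ bound the second moment of the importance weights, averaged over the observations that a policy encounters. One may always take $K\le\dm$, and $K$ is finite in the Gaussian example. For fixed horizon $D\ge2$, discount and reward scale, we prove that the number of model queries needed to estimate the optimal $Q$-values within $\epsilon$, or to act $\epsilon$-optimally, is
\begin{equation}\label{eq:headline}
\tilde\Theta\left(\frac{(K+|A|)\,|A|^{D-1}}{\epsilon^2}\right).
\end{equation}
The hidden factors are polylogarithmic in $|A|$ and $1/\epsilon$, and do not involve $K$. ML-POWSS attains the upper bound (Theorems~\ref{thm:q} and~\ref{thm:policy}) without the exact Bayes filter that \cite{LTS} assumes in closed loop. The lower bound (Theorem~\ref{thm:lower}) applies to all algorithms, even under the stronger assumption $\dm\le K$. To our knowledge, these are the first matching bounds for this problem. They confirm, in the minimax sense, the suggestion in \cite{LTS} that a R\'enyi divergence measures the difficulty of planning.

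Two further results accompany \eqref{eq:headline}. POWSS itself converges with no assumption on the weights, and under the original assumption a width linear in $\dm$ is enough (Theorem~\ref{thm:powss}). Our analysis also covers undiscounted problems and, under a condition on the sensor, infinite horizons (Corollary~\ref{cor:infinite}). Both cases were left open in \cite{LTS,LBKTS}.

Sections~\ref{sec:prelim} and~\ref{sec:related} give definitions and earlier work, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:is} provides the importance sampling bounds from which Section~\ref{sec:conv} derives the upper bounds. Section~\ref{sec:lower} proves the lower bound on variants of the tiger problem.

\section{Preliminaries}\label{sec:prelim}

\paragraph{POMDP formulation.}
The state space $S$ and observation space $O$ are standard Borel, and $2\le|A|<\infty$. The initial state $s_0$ has law $b_0$. Action $a$ in state $s$ earns the reward $R(s,a)\in[-\Rm,\Rm]$ and leads to a state $s'\sim\cT(\cdot|s,a)$. It produces an observation with density $\cZ(o|a,s')$ relative to a $\sigma$-finite measure $\nu$. All these objects are Borel. The problem lasts $D$ steps and has discount $\gamma\in(0,1]$. We set $H=\sum_{d<D}\gamma^d$ and $\Vm=H\Rm$.

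A history $h=(a_1,o_1,\dots,a_d,o_d)$ has depth $|h|=d$, and the root is the empty history $\emptyset$. Let $\cQ_h$ be the law of the state path $x=(s_0,\dots,s_d)$ under the actions of $h$, ignoring its observations. Define
\[
\cZ_h(x)=\prod_{t=1}^d\cZ(o_t|a_t,s_t),\qquad p(h)=\int\cZ_h\,d\cQ_h .
\]
Call $h$ \emph{regular} if $0<p(h)<\infty$. The posterior law $\cP_h$ of the path then has density $w_h=\cZ_h/p(h)$ with respect to $\cQ_h$. Irregular histories have probability zero under every policy, and for them we put $\cP_h=\cQ_h$.

For a function $F$ of histories, let $P_aF(h)=\E[F(hao)]$, where $x\sim\cP_h$ and $o$ results from taking action $a$ in $s_d$. The optimal values are given by $V^*(h)=0$ at depth $D$ and
\[
Q^*(h,a)=\E_{x\sim\cP_h}[R(s_d,a)]+\gamma P_aV^*(h),\qquad V^*(h)=\max_aQ^*(h,a).
\]
Policies may be randomized and may depend on the whole history. We write $V^\pi$ for the expected return of $\pi$ from $b_0$, and $\E^\pi$ for expectation over its histories $h_0,h_1,\dots$. A fixed action sequence $\ba$ is a special case. Since a policy chooses each action with probability at most one, every $F\ge0$ satisfies
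\begin{equation}\label{eq:open}
\E^\pi F(h_d)\le\sum_{\ba\in A^d}\E^{\ba}F(h_d).
\end{equation}

\paragraph{Generative models.}
The planner has the same access to the problem as in \cite{LTS}. A \emph{query} is a draw from $b_0$, a call $(s',o,r)\sim G(s,a)$ to the generative model, where $r=R(s,a)$, or an evaluation of $\cZ(o|a,s')$. No transition density is needed.

\paragraph{Probability notation.}
We abbreviate $\int f\,d\cP$ to $\cP[f]$. For $w=d\cP/d\cQ$, the exponentiated R\'enyi divergences of orders $2$ and $\infty$ are $d_2(\cP\|\cQ)=\cQ[w^2]=\cP[w]$ and $d_\infty(\cP\|\cQ)=\operatorname{ess\,sup}_{\cQ}w$. Logarithms are natural unless marked otherwise.

\section{Additional Related Work}\label{sec:related}

Sparse sampling is due to Kearns, Mansour and Ng \cite{KMN}, who also showed that exponential dependence on the horizon is unavoidable. The POWSS analysis has been extended to continuous actions \cite{VPW}, and its particle belief form \cite{LBKTS} underlies recent guarantees for robust planning \cite{CI}. Bai \emph{et al.}\ \cite{BHL} prove convergence of an offline method for continuous observations, and Kong and Indelman \cite{KI} give a finite-time analysis of Monte Carlo tree search. Tan and Xu \cite{TX} bin the observations, which gives a planning rate whose exponent deteriorates with the depth and the observation dimension. Du \emph{et al.}\ \cite{Du} give upper and lower bounds on the size of a particle filter for linear systems. Their lower bound concerns that particular algorithm.

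Our telescoping over accuracy levels is multilevel Monte Carlo \cite{Hei,Gil}. We use the recursive form that Beck \emph{et al.}\ \cite{BJKK} applied to Bellman equations. Syed and Wang \cite{SW} estimate nested expectations of fixed depth at cost $O(\epsilon^{-2-\alpha})$ for any $\alpha>0$, and Sun \emph{et al.}\ \cite{SWB} derandomize this approach. Belomestny \cite{Bel} keeps the accuracy level separate from the recursion depth, as we do, and obtains minimax exponents for discounted, fully observed problems. Hoerger \emph{et al.}\ \cite{HKE} use multilevel estimates in POMDPs for another purpose, namely to combine simulators of different fidelity.

A rate near $\epsilon^{-2}$ is thus known when the conditional laws can be sampled exactly. In a POMDP this would require a sampler for the posterior, which the planner does not have. For uniformly bounded weights one could substitute an independence Metropolis chain, but that chain does not mix geometrically once the weights are unbounded \cite{MT}. The new step in our upper bound is to tie the number of particles to the accuracy level and to control their error through averages over true histories.

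\section{Algorithms}\label{sec:alg}

We first recall POWSS \cite{LTS}. Its root holds $C$ independent draws from $b_0$ with equal weights. At a node with particles $(s_i,w_i)_{i\le C}$, and for each action $a$, it draws $(s_i',o_i,r_i)\sim G(s_i,a)$ independently for all $i$. Child $j$ holds the particles $(s_i',\,w_i\cZ(o_j|a,s_i'))_{i\le C}$. With $\bar w_j=w_j/\sum_iw_i$, the estimates are
\[
\hat Q(a)=\sum_{j}\bar w_j\big(r_j+\gamma\hat V(\text{child }j)\big),\qquad \hat V=\max_a\hat Q(a),
\]
and $\hat V=0$ at depth $D$. Terms with $\bar w_j=0$ are omitted. The remaining children almost surely have positive total weight.

POWSS evaluates every child at full accuracy. ML-POWSS, given in Algorithms~\ref{alg:outer} and~\ref{alg:trial}, evaluates many children coarsely and a few children accurately. It has two parameters, a base particle count $C\ge1$ and a top level $L\ge0$. Throughout, $J$ is the least odd integer with $J\ge3+\log_2|A|$, and every call uses fresh randomness.

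\begin{algorithm}[ht]
\caption{Outer routines of ML-POWSS}\label{alg:outer}
\textsc{SelectAction}$(h)$
\begin{algorithmic}[1]
\State Return an action that maximizes the vector \textsc{EstimateQ}$(h,L)$.
\end{algorithmic}
\textsc{EstimateV}$(h,\ell)$
\begin{algorithmic}[1]
\State If $|h|=D$ or $\ell=-1$, return $0$.
\State Return the largest entry of \textsc{EstimateQ}$(h,\ell)$.
\end{algorithmic}
\textsc{EstimateQ}$(h,\ell)$
\begin{algorithmic}[1]
\State Run \textsc{Trial}$(h,\ell)$ $J$ times and return the coordinatewise median $\hat Q_\ell(h,\cdot)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Trial}$(h,\ell)$}\label{alg:trial}
\textbf{Input:} A history $h$ of depth $d<D$ and a level $\ell\ge0$.\\
\textbf{Output:} A vector $Y$ that estimates $Q^*(h,\cdot)$.
\begin{algorithmic}[1]
\State Draw a pool of $C2^\ell$ independent paths $x_i\sim\cQ_h$ and compute their weights $\cZ_h(x_i)$.
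\State If all weights vanish, return $Y=0$.
\For{$a\in A$, $k=0,\dots,\ell$ and $j=1,\dots,2^{\ell-k}$}
\State Pick a path from the pool with probability proportional to its weight.
\State From its last state $s$, draw $(s',o,r)\sim G(s,a)$.
\State $\Delta_{a,k,j}\gets r\,\one\{k=0\}+\gamma\big(\textsc{EstimateV}(hao,k)-\textsc{EstimateV}(hao,k-1)\big)$
\EndFor
\State For each $a$, set $\tilde Y(a)=\sum_{k=0}^{\ell}2^{k-\ell}\sum_j\Delta_{a,k,j}$.
\State Return the vector $Y$ obtained by clipping $\tilde Y$ to $[-\Vm,\Vm]$.
\end{algorithmic}
\end{algorithm}

A child receives only a history and builds its own pool starting from $b_0$. The number of children does not depend on $C$, so $C$ enters the total cost only once.

\section{Importance Sampling}\label{sec:is}

Let $w=d\cP/d\cQ$, and let $x_1,\dots,x_n$ be independent draws from $\cQ$. The self-normalized (SN) estimator of $\cP[f]$ is $\hat\cP[f]=\sum_iw(x_i)f(x_i)/\sum_iw(x_i)$.

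\begin{theorem}[SN Bounds for Unbounded Weights]\label{thm:sn}
Let $\phi=\cP[\min\{1,w/n\}]$. There is an event $\cE$, determined by the sample, on which $\sum_iw(x_i)>0$ and for which the following hold for all measurable $g\ge0$ and $|f|\le1$:
\begin{enumerate}[(a)]
\item $\Prob(\cE^c)\le5\phi$;
\item $\E\big[\one_\cE\,\hat\cP[g]\big]\le2\,\cP[g]$;
\item $\E\big[\one_\cE\,(\hat\cP[f]-\cP[f])^2\big]\le16\phi$;
\item $\E\big|\frac1n\sum_iw(x_i)(f(x_i)-\cP[f])\big|\le4\sqrt\phi$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:sn}, combines the second-moment argument of Agapiou \emph{et al.}\ \cite{APSS} with weight truncation as in Chatterjee and Diaconis \cite{CD}. Part (b) will let us replace the observations generated by a pool with true observations, at the price of a factor $2$ that does not depend on the weights.

For a POMDP, put $\phi_n(h)=\cP_h[\min\{1,w_h/n\}]$ if $h$ is regular and $\phi_n(h)=1$ otherwise. Define
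\[
\phi(n)=\sup_\pi\max_{d<D}\E^\pi\phi_n(h_d),\qquad
\bar d_2=\sup_\pi\max_{d<D}\E^\pi d_2(\cP_{h_d}\|\cQ_{h_d}).
\]
The constant $\dm$ of \cite{LTS} bounds $d_\infty(\cP_h\|\cQ_h)$ over all regular histories of depth less than $D$. We have
\begin{equation}\label{eq:phi}
1\le\bar d_2\le\dm,\qquad \phi(n)\le\bar d_2/n,\qquad \lim_{n\to\infty}\phi(n)=0 .
\end{equation}
The inequalities follow from the definitions. The limit holds in every POMDP, even when $\bar d_2=\infty$: we have $\phi_n(h)\to0$ at each regular $h$, and dominated convergence applies to the finite sum in \eqref{eq:open}.

\section{Convergence}\label{sec:conv}

In the proofs of Theorems~\ref{thm:powss}--\ref{thm:policy}, and in Lemmas~\ref{lem:node}--\ref{lem:cost}, we scale the rewards so that $\Vm=1$.

\subsection{POWSS Convergence without Bounded Weights}

\begin{theorem}[POWSS Convergence]\label{thm:powss}
Consider any POMDP as in Section~\ref{sec:prelim}. Let $\err=\max_a|\hat Q(a)-Q^*(\emptyset,a)|$ be the root error of POWSS with width $C$.
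\begin{enumerate}[(a)]
\item $\E[\err]\le8\Vm|A|^D\sqrt{\phi(C)}$, which tends to $0$ as $C\to\infty$.
\item If POWSS is rerun from the exact belief at every step, its expected return tends to $V^*(\emptyset)$ as $C\to\infty$.
\item If $\dm<\infty$, then for $0<\lambda\le\Vm$,
\[
\Prob(\err>2H\lambda)\le\frac{8\Vm|A|^D}{\lambda}\exp\left(-\frac{C\lambda^2}{72\,\Vm^2\,\dm}\right).
\]
\end{enumerate}
\end{theorem}

The corresponding exponent in \cite{LTS} contains $(\dm)^2$. That bound is stated for all nodes of the tree, whereas (c) concerns the root, which determines the action. The proof in Appendix~\ref{app:powss} computes the exact joint law of the particles and the observations that they generate. The tree still has size $(|A|C)^D$, and reducing this cost is the purpose of the multilevel algorithm.

\subsection{Near-Optimality of ML-POWSS}

\subsubsection*{Assumptions for Analyzing ML-POWSS}

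We use the following conditions. All but (ii) restate the setting of Section~\ref{sec:prelim}.
\begin{enumerate}[(i)]
\item $S$ and $O$ are standard Borel, and $2\le|A|<\infty$.
\item $\bar d_2\le K$ for a known constant $K<\infty$.
\item The reward is Borel and $|R|\le\Rm$.
\item The planner can query $b_0$, $G$ and $\cZ$.
\item The horizon $D$ is finite, and $\gamma\in(0,1]$.
\end{enumerate}

Condition (ii) is strictly weaker than $\dm\le K$. Suppose that a static state $s\sim\mathcal N(0,\sigma^2)$ is observed at each step with independent $\mathcal N(0,1)$ noise. After one observation $o$, the largest weight is $\sqrt{1+\sigma^2}\exp(o^2/(2+2\sigma^2))$, so $\dm=\infty$ for $D\ge2$. The mean of $d$ observations is sufficient for $s$, and its squared correlation with $s$ is $\varrho^2=d\sigma^2/(1+d\sigma^2)$. For a Gaussian pair the averaged $d_2$ equals $1/(1-\varrho^2)$. Hence $\bar d_2=1+(D-1)\sigma^2$.

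A general sufficient condition is that the sensor has a measurable envelope $\bar\cZ$ with
\begin{equation}\label{eq:envelope}
\cZ(o|a,s)\le\bar\cZ(o|a)\ \text{ for all }o,a,s,\qquad \int\bar\cZ(o|a)\,\nu(do)\le\kappa\ \text{ for all }a.
\end{equation}
Then $d_2(\cP_h\|\cQ_h)\le\prod_t\bar\cZ(o_t|a_t)/p(h)$, and integrating over histories gives $\bar d_2\le\kappa^{D-1}$ for any dynamics. This covers any bounded vector-valued function of the state observed in Gaussian noise.

Our query bounds are expressed through
\[
N_\epsilon=(K+|A|)\,|A|^{D-1}\,\frac{\Vm^2}{\epsilon^2}\,\Lambda,\qquad
\Lambda=\left[c\,\log(2|A|)\Big(1+\frac{\log(\Vm/\epsilon)}{D}\Big)^2\right]^D,
\]
where $c$ is a sufficiently large absolute constant.

\begin{theorem}[Accuracy of ML-POWSS Q-Value Estimates]\label{thm:q}
Assume (i)--(v), and let $0<\epsilon\le\Vm$ and $0<\delta\le1/2$. Take $C=\lceil K\rceil$, and choose $L$ by \eqref{eq:L} with $\eta=\epsilon/(4\Vm)$. Let $\hat Q$ be the coordinatewise median of $n$ runs of \textsc{EstimateQ}$(\emptyset,L)$, where $n$ is the least odd integer with $n\ge\log_2(1/\delta)$. Then
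\[
\Prob\Big(\max_a|\hat Q(a)-Q^*(\emptyset,a)|\le\epsilon\Big)\ge1-\delta,
\]
and the computation never uses more than $N_\epsilon\log(1/\delta)$ queries.
\end{theorem}

\begin{theorem}[ML-POWSS Policy Convergence]\label{thm:policy}
Assume (i)--(v), and let $0<\epsilon\le\Vm$. Take $C=\lceil K\rceil$, and choose $L$ by \eqref{eq:L} with $\eta=\epsilon/(2D\Vm)$. The policy $\pi$ that calls \textsc{SelectAction} on the current history satisfies
\[
V^*(\emptyset)-V^\pi\le\epsilon,
\]
and uses at most $N_\epsilon$ queries in the whole episode. If (ii) is dropped, the accuracy claims here and in Theorem~\ref{thm:q} hold for all sufficiently large $C$.
\end{theorem}

We prove both theorems by bounding the error at one node in terms of its children, solving this recursion from the leaves upward, and counting queries. Define
\[
e_\ell(h)=\E\max_a\big(\hat Q_\ell(h,a)-Q^*(h,a)\big)^2\le4,
\]
with $e_\ell(h)=0$ at depth $D$. For $\ell\ge0$, the mean squared error of \textsc{EstimateV}$(h,\ell)$ as an estimate of $V^*(h)$ is at most $e_\ell(h)$.

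\subsubsection*{Value Convergence at a Single Node}

\begin{lemma}[Single-Node Error]\label{lem:node}
For every history with $|h|<D$ and every $\ell\ge0$,
\[
e_\ell(h)\le1404\big(2^{-\ell}+\phi_{C2^\ell}(h)\big)+324\max_a\sum_{k=0}^\ell2^{k-\ell}P_ae_k(h).
\]
At a leaf, where $|h|=D-1$, the last term vanishes.
\end{lemma}

\begin{proof}
For irregular $h$ the right side exceeds $4$, so let $h$ be regular. Fix an action $a$ and consider one trial. For a path $x$ ending in $s$, let $(s',o,r)\sim G(s,a)$ and set
\[
f(x)=\E[r+\gamma V^*(hao)],\qquad g_k(x)=\E[e_k(hao)].
\]
Then $|f|\le1$, $\cP_h[f]=Q^*(h,a)$ and $\cP_h[g_k]=P_ae_k(h)$.

Let $\hat\cP$ and $\cE$ be the SN estimator and the event of Theorem~\ref{thm:sn} for the pool. Condition on a pool in $\cE$, and write $\E'$ for the conditional expectation. Split the error into three parts:
\[
\tilde Y(a)-Q^*(h,a)=
\underbrace{\tilde Y(a)-\E'\tilde Y(a)}_{\mathrm{(A)}}
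+\underbrace{\E'\tilde Y(a)-\hat\cP[f]}_{\mathrm{(B)}}
+\underbrace{\hat\cP[f]-\cP_h[f]}_{\mathrm{(C)}} .
\]

Given the pool, the variables $\Delta_{a,k,j}$ are independent, and $|\Delta_{a,0,j}|\le2$. For $k\ge1$, subtracting $V^*(hao)$ from both recursive estimates gives $\E'\Delta_{a,k,j}^2\le2\hat\cP[g_k+g_{k-1}]$. Level $k$ averages $2^{\ell-k}$ copies, so
\[
\E'\mathrm{(A)}^2\le4\cdot2^{-\ell}+2\sum_{k=1}^\ell2^{k-\ell}\,\hat\cP[g_k+g_{k-1}].
\]
The pair $(o,r)$ has the same conditional law at every level. The means therefore telescope to
\[
\E'\tilde Y(a)=\E'\big[r+\gamma\,\textsc{EstimateV}(hao,\ell)\big],
\]
and Jensen's inequality gives $\mathrm{(B)}^2\le\hat\cP[g_\ell]$. Term (A) is conditionally centered, while (B) and (C) are determined by the pool. Hence
\begin{align*}
\E'\big(\tilde Y(a)-Q^*(h,a)\big)^2
&\le\E'\mathrm{(A)}^2+2\,\mathrm{(B)}^2+2\,\mathrm{(C)}^2\\
&\le4\cdot2^{-\ell}+6\sum_{k=0}^\ell2^{k-\ell}\,\hat\cP[g_k]+2\,\mathrm{(C)}^2 .
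\end{align*}
Clipping does not increase the error, and on $\cE^c$ the squared error of $Y(a)$ is at most $4$. Parts (a)--(c) of Theorem~\ref{thm:sn} now give
\begin{equation}\label{eq:trial}
\E\big(Y(a)-Q^*(h,a)\big)^2\le4\cdot2^{-\ell}+52\,\phi_{C2^\ell}(h)+12\sum_{k=0}^\ell2^{k-\ell}P_ae_k(h).
\end{equation}

It remains to handle all actions together, for which we use the standard median argument \cite{JVV}. Let $\sigma^2$ be the maximum over $a$ of the right side of \eqref{eq:trial}. If a median errs by more than $t\ge\sigma$, then so do more than half of the $J$ independent trials. This has probability at most $2^J(\sigma^2/t^2)^{J/2}$. Since $|A|\le2^J$, the largest error over the actions exceeds $t$ with probability at most $(4\sigma/t)^J$. As $J\ge5$,
\[
e_\ell(h)\le16\sigma^2+\int_{4\sigma}^\infty2t\,(4\sigma/t)^J\,dt=\frac{16J}{J-2}\,\sigma^2\le27\sigma^2 .
\qedhere
\]
\end{proof}

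\subsubsection*{Induction from Leaf to Root Nodes}

The maximum in Lemma~\ref{lem:node} is taken after the particles have been averaged out. The maximizing action thus depends on the history alone and defines a policy. This is why a condition on averages under policies is enough. Write $B_L=\binom{L+D-1}{D-1}$.

\begin{lemma}[Error at Every Depth]\label{lem:step}
For every policy $\pi$ and every $t<D$, with or without (ii),
\[
\E^\pi e_L(h_t)\le5D\cdot324^D\,B_L\,\big(2^{-L}+\phi(C2^L)\big).
\]
\end{lemma}

\begin{proof}
Put $\psi(h)=1+2^L\phi_{C2^L}(h)$. The quantity $n\phi_n(h)$ is nondecreasing in $n$, so for $\ell\le L$ Lemma~\ref{lem:node} implies
\begin{equation}\label{eq:rec}
2^\ell e_\ell(h)\le1404\,\psi(h)+324\max_a\sum_{k=0}^\ell P_a(2^ke_k)(h).
\end{equation}
Define $U=0$ at depth $D$, and $U(h)=\psi(h)+\max_aP_aU(h)$ at smaller depths. We claim that, for $m=D-1-|h|\ge0$ and $\ell\le L$,
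\begin{equation}\label{eq:claim}
2^\ell e_\ell(h)\le1404\cdot324^m\binom{\ell+m}{m}U(h).
\end{equation}
For $m=0$ this is \eqref{eq:rec}. For $m\ge1$, insert the claim for $m-1$ into \eqref{eq:rec} and use $\sum_{k=0}^\ell\binom{k+m-1}{m-1}=\binom{\ell+m}{m}$.

Let $\pi'$ follow $\pi$ until depth $t$, and afterwards choose the first action that maximizes $P_aU$. Then
\[
\E^\pi U(h_t)=\E^{\pi'}\sum_{d=t}^{D-1}\psi(h_d)\le D\big(1+2^L\phi(C2^L)\big).
\]
Combine this with \eqref{eq:claim} at $\ell=L$, using $m\le D-1$ and $1404\le5\cdot324$.
\end{proof}

\begin{lemma}[Query Count]\label{lem:cost}
Given $0<\eta\le1$, let $L$ be the least nonnegative integer such that
\begin{equation}\label{eq:L}
2^L\ge10D\cdot324^D\,B_L\,\eta^{-2}.
\end{equation}
There is an absolute constant $c_0$ such that every call to \textsc{EstimateQ}$(h,L)$ uses at most
\[
(C+|A|)\,|A|^{D-1}\eta^{-2}\Big[c_0\log(2|A|)\big(1+D^{-1}\log(1/\eta)\big)^2\Big]^D
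\]
queries.
\end{lemma}

The count obeys a recursion of the same form as \eqref{eq:rec}, which is solved in Appendix~\ref{app:cost}. For this choice of $L$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:mse}
\E^\pi e_L(h_t)\le\eta^2\quad\text{for all $\pi$ and $t<D$, provided that }\phi(C2^L)\le2^{-L}.
\end{equation}
By \eqref{eq:phi}, the proviso holds for $C=\lceil K\rceil$ under (ii). Without (ii), it holds for all sufficiently large $C$.

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Apply \eqref{eq:mse} with $t=0$ and $\eta=\epsilon/4$. By Markov's inequality, one run has an error above $\epsilon$ in some coordinate with probability at most $1/16$. The median can fail only if more than half of the runs fail, which has probability at most $2^n16^{-n/2}=2^{-n}\le\delta$. The query bound follows from Lemma~\ref{lem:cost}, since $C\le2K$ and $n\le3\log_2(1/\delta)$.
\end{proof}

\subsubsection*{Near-Optimal Policy Performance}

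Every policy satisfies $\E^\pi Q^*(h_t,a_{t+1})=\E^\pi[R(s_t,a_{t+1})+\gamma V^*(h_{t+1})]$. Summing over $t$ gives the performance difference identity \cite{KL}:
\begin{equation}\label{eq:pd}
V^*(\emptyset)-V^\pi=\sum_{t<D}\gamma^t\,\E^\pi\big[V^*(h_t)-Q^*(h_t,a_{t+1})\big].
\end{equation}
If $a_{t+1}$ maximizes an estimate of $Q^*(h_t,\cdot)$, the bracket is at most twice the largest error of that estimate.

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Each planning call uses fresh randomness, so $\pi$ is a randomized history-dependent policy and \eqref{eq:mse} applies to it. By \eqref{eq:pd} and Jensen's inequality,
\[
V^*(\emptyset)-V^\pi\le2\sum_{t<D}\sqrt{\E^\pi e_L(h_t)}\le2D\eta=\epsilon .
\]
An episode makes $D$ calls, each bounded by Lemma~\ref{lem:cost} with $\eta=\epsilon/(2D)$. The resulting factor $4D^3$ and the term $D^{-1}\log(2D)\le1$ are absorbed by the constant $c$ in $\Lambda$. The accuracy arguments for both theorems use (ii) only through the proviso in \eqref{eq:mse}, which proves the last claim.
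\end{proof}

For fixed $|A|$ and $\Vm/\epsilon$, the factor $\Lambda$ is only singly exponential in $D$. Truncating the horizon therefore gives a cost polynomial in $1/\epsilon$.

\begin{corollary}[Infinite Horizon]\label{cor:infinite}
Consider an infinite-horizon problem with $\gamma<1$ that satisfies (i), (iii), (iv) and \eqref{eq:envelope}. Let $V_\infty=\Rm/(1-\gamma)$ and $0<\epsilon\le V_\infty$. A policy that is $\epsilon$-optimal from $b_0$ can be executed with
\[
(4V_\infty/\epsilon)^{O(\log(\kappa|A|)/(1-\gamma))}
\]
queries.
\end{corollary}

\begin{proof}
Take $D=\lceil\log(4V_\infty/\epsilon)/(1-\gamma)\rceil$. Follow Theorem~\ref{thm:policy} for $D$ steps with $K=\kappa^{D-1}$ and accuracy $\epsilon/2$, and then act arbitrarily. The later steps lose at most $2\gamma^DV_\infty\le\epsilon/2$. Since $\log(2\Vm/\epsilon)\le D$, we have $N_{\epsilon/2}=(\kappa|A|)^{O(D)}$.
\end{proof}

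\section{Lower Bound}\label{sec:lower}

The algorithms in this section may be randomized and adaptive. They know the spaces and the parameters of the problem, and may query $G$ and $\cZ$ at arbitrary arguments.

\begin{theorem}[Query Lower Bound]\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Fix $D\ge2$, $|A|\ge2$, $K\ge1$, $\gamma$ and $\Rm$. Put $\rho=\gamma^{D-1}\Rm$, and let $0<\epsilon\le\rho/32$. Consider an algorithm that makes at most $q$ queries on every POMDP with these parameters and $\dm\le K$.
\begin{enumerate}[(a)]
\item If on every such POMDP it estimates $Q^*(\emptyset,\cdot)$ within $\epsilon$ with probability at least $1-\delta$, where $0<\delta\le1/8$, then
\[
q\ge c_1(K+|A|)\,|A|^{D-1}(\rho/\epsilon)^2\log(1/\delta).
\]
\item If on every such POMDP it executes a policy with $V^*(\emptyset)-V^\pi\le\epsilon$, then
\[
q\ge c_1(K+|A|)\,|A|^{D-1}(\rho/\epsilon)^2.
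\]
\end{enumerate}
\end{theorem}

By \eqref{eq:phi}, these POMDPs satisfy (ii). Theorems~\ref{thm:q}--\ref{thm:lower} thus establish \eqref{eq:headline} both for the class $\bar d_2\le K$ and for the class $\dm\le K$ of \cite{LTS}.

\subsection{Tiger Problems with Random Tables}

Fix a rational $\theta\in[8\epsilon/\rho,16\epsilon/\rho]$, so that $\theta\le1/2$, and a large even integer $N$. The state consists of a static hidden index $i$, uniform on $\{1,\dots,N\}$, and the list of actions taken so far. The sign $y_i=(-1)^i$ plays the role of the tiger's position \cite{KLC}. Observations lie in $[0,1)$ and $\nu$ is Lebesgue measure. Unless specified below, observations are uniform and rewards are zero. (Appending an independent uniform coordinate makes the state space continuous and changes nothing else.)

We use two families of problems. Each has $m$ candidate action sequences, and each candidate has its own independent random table.

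\paragraph{Sensor family.}
Suppose $K\ge5$, and put $\alpha=1/(\lfloor K\rfloor-1)\le1/4$. The candidates are the $m=|A|^{D-1}$ sequences in $A^{D-1}$. A \emph{label} is a pair $(u,z)\in\{\pm1\}\times\{0,1\}^N$. Under the law $\mu_\vartheta$, the sign $u$ is uniform and, given $u$, the bits are independent with
\[
\Prob(z_i=1\mid u)=\alpha(1+\vartheta uy_i).
\]
Divide $[0,1)$ into $M\ge N$ equal cells, where $M\mu_0$ and $M\mu_\theta$ are integer valued. A table of type $\vartheta\in\{0,\theta\}$ gives each label $\zeta$ to exactly $M\mu_\vartheta(\zeta)$ cells, in a uniformly random arrangement. After the sequence $\ba$, the observation $o_{D-1}$ has density
\[
\tfrac12\big(1+z_i(o)/\alpha\big),
\]
where $z(o)$ is read from the table of $\ba$. This integrates to one because $\mu_\vartheta[z_i]=\alpha$. It lies between $1/2$ and $K/2$, so $\dm\le K$.

The last action opens a door. One designated action pays $\Rm y_i$, and all others pay $-\Rm y_i$. Since $\sum_iy_i=0$, the optimal expected return for a candidate whose table has type $\vartheta$ is
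\[
\frac\rho2\,\E_{\mu_\vartheta}\Big|\frac1{N\alpha}\sum_iy_iz_i\Big| .
\]
Given $u$, the expression inside the absolute value has mean $\vartheta u$ and variance at most $2/(N\alpha)$. The value of the candidate therefore tends to $\rho\vartheta/2$ as $N\to\infty$.

\paragraph{Reward family.}
This is the classical bandit construction \cite{MTs} placed at the leaves of an action tree \cite{KMN}. The candidates are the $m=|A|^D$ sequences in $A^D$. All observations are uniform, so $\dm=1$. A table of type $\vartheta$ consists of $N$ independent signs with mean $\vartheta/2$. The last reward along $\ba$ is $\Rm$ times entry $i$ of its table. Again the value of a candidate tends to $\rho\vartheta/2$, now in probability.

\subsection{Indistinguishability}

In either family, hypothesis $0$ gives type $0$ to all tables. Hypothesis $\ba$ gives type $\theta$ to the table of $\ba$ and type $0$ to the others. The \emph{transcript} consists of the algorithm's random seed, its queries and their answers. In the sensor family, we also reveal the bit $z_i(o)$ whenever $G$ generates $o$ from a table at index $i$. The algorithm is free to ignore this bit. Below, $o(1)$ refers to $N\to\infty$ with $q$ and all other parameters fixed.

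\begin{lemma}[Information per Query]\label{lem:kl}
Let $\beta=4\alpha\theta^2$ in the sensor family and $\beta=\theta^2$ in the reward family. The laws of the transcript under the hypotheses are within $o(1)$ in total variation of laws $\Prob_0$ and $\Prob_\ba$ that satisfy
\[
\sum_{\ba}\KL(\Prob_0\|\Prob_\ba)\le\beta q .
\]
\end{lemma}

The proof is in Appendix~\ref{app:kl}. The factor $\alpha$ appears because a generated observation does not disclose its sign $u$. Evidence must come from likelihood evaluations at other states, and only about one in $K$ of these returns a nonzero bit.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We average over the candidates as in \cite{ACFS}. We use Pinsker's inequality and the Bretagnolle--Huber inequality \cite{Tsy}, which state that for probability measures $\cP,\cQ$ and any event $F$,
\[
|\cP(F)-\cQ(F)|\le\sqrt{\KL(\cP\|\cQ)/2},\qquad \cP(F)+\cQ(F^c)\ge\tfrac12e^{-\KL(\cP\|\cQ)} .
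\]

(a) The optimal value tends in probability to $0$ under hypothesis $0$, and to $\rho\theta/2\ge4\epsilon$ under each hypothesis $\ba$. Testing whether $\max_a\hat Q(a)>2\epsilon$ thus errs with probability at most $\delta+o(1)$ under each hypothesis. By Lemma~\ref{lem:kl}, some candidate has $\KL(\Prob_0\|\Prob_\ba)\le\beta q/m$. Letting $N\to\infty$ gives $2\delta\ge\frac12e^{-\beta q/m}$. As $\delta\le1/8$,
\[
q\ge\frac m\beta\log\frac1{4\delta}\ge\frac m{3\beta}\log\frac1\delta .
\]

(b) Stop the algorithm as soon as its actions form a candidate $\hat\ba$. The real observations received before this point are pure noise and may be regarded as part of its seed. Given the tables, $\hat\ba$ is independent of the real hidden index, so the expected return is at most the expected value of the candidate $\hat\ba$. Under hypothesis $\ba$, the expected loss is therefore at least $4\epsilon\,\Prob_\ba(\hat\ba\ne\ba)-o(1)$. This forces $\Prob_\ba(\hat\ba=\ba)\ge3/4-o(1)$. On the other hand, the average of $\Prob_0(\hat\ba=\ba)$ over the candidates is at most $1/m\le1/2$. Pinsker's and Jensen's inequalities give $1/4\le\sqrt{\beta q/(2m)}$ in the limit, that is, $q\ge m/(8\beta)$.

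Finally, $m/\beta=|A|^D/\theta^2$ in the reward family, and $m/\beta\ge K|A|^{D-1}/(8\theta^2)$ in the sensor family. If $K<5$, then $K+|A|\le4|A|$ and the reward family suffices. In all cases, one family has $m/\beta\ge(K+|A|)|A|^{D-1}/(16\theta^2)$. Both claims now follow from $\theta\le16\epsilon/\rho$.
\end{proof}

\section{Conclusion}

For every fixed horizon, we have determined the query complexity of planning with a simulator and an observation density, up to logarithmic factors. It is quadratic in $1/\epsilon$ and linear in an averaged R\'enyi divergence of order two. Likelihood weighting converges whether or not that divergence is finite.

The bounds do not match when $D$ grows. They differ by the factor $\Lambda$ and by the ratio of $\Vm^2$ to $\rho^2$, and we do not know which powers of the logarithms are necessary. Our constants are large, and we make no claim about the practical speed of ML-POWSS. A natural next step is to combine multilevel estimates with the selective search of POMCPOW or DESPOT-$\alpha$, with the aim of replacing $|A|^{D-1}$ by a quantity that depends on the instance.

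\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:sn}}\label{app:sn}

Let $w^\circ=w\,\one\{w\le n\}$, $\tau=\cP(w>n)$ and $v=\cQ[(w^\circ)^2]/n$, so that $\phi=\tau+v$. For a function $F$, set
\[
I(F)=\frac1n\sum_iw^\circ(x_i)F(x_i).
\]
If $F$ is bounded, $I(F)$ estimates $\cP[F]$ with bias at most $\tau\|F\|_\infty$ and variance at most $v\|F\|_\infty^2$. Since $\tau^2\le\tau$,
\begin{equation}\label{eq:trunc}
\E\big(I(F)-\cP[F]\big)^2\le\phi\,\|F\|_\infty^2 .
\end{equation}
Define $\cE=\{\max_iw(x_i)\le n\}\cap\{I(1)\ge1/2\}$. On this event $\hat\cP[F]=I(F)/I(1)$.

(a) The first condition fails with probability at most $n\,\cQ(w>n)\le\tau\le\phi$. By \eqref{eq:trunc} with $F=1$, the second fails with probability at most $4\phi$.

(b) On $\cE$ we have $\hat\cP[g]\le2I(g)$. Moreover $I(g)\ge0$ and $\E I(g)\le\cP[g]$.

(c) Let $F=f-\cP[f]$, so that $|F|\le2$ and $\cP[F]=0$. On $\cE$ we have $|\hat\cP[F]|\le2|I(F)|$, and \eqref{eq:trunc} gives $\E I(F)^2\le4\phi$.

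(d) For the same $F$, we have $\E|I(F)|\le2\sqrt\phi$. The terms with $w(x_i)>n$ add at most $2\tau\le2\sqrt\phi$ to the expected absolute value. \qed

\section{Proof of Theorem~\ref{thm:powss}}\label{app:powss}

\paragraph{Reduction to a random node.}
At a POWSS node with history $h$ of depth $d$, let $\err$ be the largest error of its $Q$-estimates. Define the local error
\[
\xi_a=\sum_j\bar w_j\big(r_j+\gamma V^*(hao_j)\big)-Q^*(h,a),\qquad |\xi_a|\le2 .
\]
Let $\err_{a,j}$ be the error at child $j$ of action $a$, taken to be zero at depth $D$. Then $\err\le\max_a\big(|\xi_a|+\gamma\sum_j\bar w_j\,\err_{a,j}\big)$. With $H_d=\sum_{t<D-d}\gamma^t=1+\gamma H_{d+1}$, it follows that for every $\lambda\ge0$,
\[
(\err-H_d\lambda)_+\le\sum_a(|\xi_a|-\lambda)_++\sum_a\sum_j\bar w_j\,(\err_{a,j}-H_{d+1}\lambda)_+ .
\]
For $\ba\in A^d$, descend from the root along $\ba$, choosing child $j$ with probability $\bar w_j$ at each step. Let $\xi_{\ba,a}$ be the local error of action $a$ at the node reached. Iterating the last inequality and using $\sum_{d<D}|A|^{d+1}\le2|A|^D$, we find at the root that
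\begin{equation}\label{eq:unroll}
\E(\err-H\lambda)_+\le2|A|^D\max_{d<D}\ \max_{\ba\in A^d,\,a\in A}\E(|\xi_{\ba,a}|-\lambda)_+ .
\end{equation}

\paragraph{Law of the random node.}
Fix $\ba\in A^d$. The law $\cQ_h$ depends only on $\ba$, and we denote it by $\cQ$. Let $x_1,\dots,x_C$ be the particle paths at the random node, whose weights are proportional to $\cZ_h(x_i)$. We claim that these paths and the observations in $h$ have joint density
\begin{equation}\label{eq:law}
\frac1C\sum_i\cZ_h(x_i)\quad\text{with respect to }\cQ^{\otimes C}\otimes\nu^{\otimes d}.
\end{equation}
Identities of this kind are familiar from particle MCMC \cite{ADH}. The claim is clear at $d=0$. In a further step with action $a'$, each path $x_i$ is extended independently by $\cT$ to a path $x_i'$ ending in $s_i'$. Given these extensions, the observation of the chosen child has density
\[
\sum_j\bar w_j\cZ(o|a',s_j')=\frac{\sum_j\cZ_{ha'o}(x_j')}{\sum_j\cZ_h(x_j)} .
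\]
Multiplying by \eqref{eq:law} proves the claim at the next depth.

Consequently $h$ has its true density $p(h)$ and is almost surely regular. Given $h$, the paths have density $W=\frac1C\sum_iw_h(x_i)$ with respect to $\cQ^{\otimes C}$.

Let $\E_h$ denote expectation when the paths are instead independent with law $\cQ$, and each is followed by one call to $G$ with action $a$ that returns $(s_i',o_i,r_i)$. Put
\[
F_i=r_i+\gamma V^*(hao_i)-Q^*(h,a),\qquad X=\frac1C\sum_iw_h(x_i)F_i .
\]
Then $|F_i|\le2$, $\E_h[w_h(x_i)F_i]=0$ and $\xi_{\ba,a}=X/W$. The change of measure gives
\begin{equation}\label{eq:change}
\E\big[|\xi_{\ba,a}|\,\big|\,h\big]=\E_h|X|,\qquad
\Prob\big(|\xi_{\ba,a}|>\lambda\,\big|\,h\big)=\E_h\big[W\one\{|X|>\lambda W\}\big].
\end{equation}

\paragraph{Part (a).}
Theorem~\ref{thm:sn}(d), applied to the paths together with their outputs from $G$, gives $\E_h|X|\le4\sqrt{\phi_C(h)}$. By \eqref{eq:change} and Jensen's inequality, $\E|\xi_{\ba,a}|\le4\sqrt{\phi(C)}$. Now use \eqref{eq:unroll} with $\lambda=0$, and then \eqref{eq:phi}.

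\paragraph{Part (b).}
Let $\varepsilon_C(h)\le2$ be the expected root error of POWSS when it starts from the exact belief at a regular history $h$, with horizon $D-|h|$. Part (a), applied to that problem, shows that $\varepsilon_C(h)\to0$. By \eqref{eq:pd} and \eqref{eq:open}, the loss of the closed-loop policy is at most
\[
2\sum_{t<D}\sum_{\ba\in A^t}\E^\ba\varepsilon_C(h_t).
\]
This tends to zero by dominated convergence.

\paragraph{Part (c).}
We may assume $C\ge\dm$, since otherwise the stated bound exceeds one. For either choice of sign, the variables $T_i=w_h(x_i)(\pm F_i-\lambda)$ are independent under $\E_h$ and satisfy
\[
\E_hT_i=-\lambda,\qquad |T_i|\le3\dm,\qquad \E_hT_i^2\le9\dm .
\]
Take $t=\lambda/(18\dm)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E_he^{tT_i}\le\exp(-\lambda^2/(36\dm))$. The event $|X|>\lambda W$ requires $\sum_iT_i>0$ for one of the two signs. Under $\E_h$ it therefore has probability at most $2\exp(-C\lambda^2/(36\dm))$.

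Also $\E_hW^2\le1+\dm/C\le2$. The Cauchy--Schwarz inequality in \eqref{eq:change} yields
\[
\E(|\xi_{\ba,a}|-\lambda)_+\le2\,\Prob(|\xi_{\ba,a}|>\lambda)\le4\exp\big(-C\lambda^2/(72\dm)\big).
\]
Substitute this into \eqref{eq:unroll}, and apply Markov's inequality at the threshold $H\lambda\ge\lambda$. \qed

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Let $2^\ell q_m(\ell)$ be the largest number of queries made by \textsc{EstimateQ}$(h,\ell)$ when $D-1-|h|=m$, and set $q_{-1}=0$. Drawing and weighting one path takes at most $2D$ queries. The loop of a trial calls $G$ at most $2|A|2^\ell$ times. For each action and each $k$, it also makes $2^{\ell-k}$ recursive calls at each of the levels $k$ and $k-1$, and calls at level $-1$ are free. Hence
\[
q_m(\ell)\le2J(DC+|A|)+\tfrac32J|A|\sum_{k=0}^\ell q_{m-1}(k).
\]
We claim that
\begin{equation}\label{eq:count}
q_m(\ell)\le2J(DC+|A|)\,(2J|A|)^m\binom{\ell+m}{m}.
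\end{equation}
This is clear for $m=0$. For $m\ge1$, the induction hypothesis and the binomial identity used for \eqref{eq:claim} bound the second term of the recursion by three quarters of the right side of \eqref{eq:count}. The first term is at most one quarter of it, since $2J|A|\ge4$.

Next we bound $L$. The identity $\sum_{\ell\ge0}B_\ell z^\ell=(1-z)^{-D}$ at $z=2^{-1/2}$ gives $B_\ell\le4^D2^{\ell/2}$. So \eqref{eq:L} has a solution. The least solution is positive, and its minimality together with $B_{L-1}\le B_L$ gives
\begin{equation}\label{eq:Lupper}
2^L\le20D\cdot324^DB_L\,\eta^{-2}.
\end{equation}
It follows that $2^{L/2}\le20D\cdot1296^D\eta^{-2}$, and thus $L=O(D+\log(1/\eta))$. For an absolute constant $c_2$, we obtain
\[
B_L\le\binom{L+D}{D}\le\big(e(1+L/D)\big)^D\le\Big[c_2\big(1+D^{-1}\log(1/\eta)\big)\Big]^D .
\]
By \eqref{eq:count} and \eqref{eq:Lupper}, one call uses at most
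\[
20D^2(648J)^D\,B_L^2\,(C+|A|)\,|A|^{D-1}\eta^{-2}
\]
queries. Since $J=O(\log(2|A|))$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

A query involves at most one table, and a query that involves none has the same law under all hypotheses. Let $q_\ba$ count the queries that involve the table of $\ba$, so that $\sum_\ba q_\ba\le q$. We compare $\Prob_0$ with $\Prob_\ba$ one answer at a time, conditionally on the past. We will show that each query to the table of $\ba$ contributes relative entropy at most $\beta$. The other queries contribute nothing, because the tables are independent and the other tables have type $0$ under both hypotheses. The chain rule then gives $\KL(\Prob_0\|\Prob_\ba)\le\beta\,\E_0q_\ba$, and summing over $\ba$ proves the lemma. We use the bound
\begin{equation}\label{eq:ber}
\KL\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x')\big)\le\frac{(x-x')^2}{x'(1-x')},
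\end{equation}
which follows from $\log t\le t-1$.

\paragraph{Reward family.}
Here $\Prob_0$ and $\Prob_\ba$ are the exact laws. A query to the table of $\ba$ either repeats a known sign or reveals a new independent one. In the second case, \eqref{eq:ber} with $x=1/2$ and $x'=1/2+\theta/4$ gives at most $\theta^2/(4-\theta^2)\le\theta^2$.

\paragraph{Sensor family: an ideal oracle.}
Take $M>q$. A cell of a table is \emph{touched} once $G$ has returned a point of it or $\cZ$ has been evaluated in it. For a table with label law $\mu$, the ideal oracle draws labels only when they are needed:
\begin{itemize}
\item An evaluation of $\cZ$ in an untouched cell first draws a label for that cell from $\mu$. Evaluations in touched cells use the stored label.
\item A call to $G$ at index $i$ returns a uniform point of a uniformly chosen untouched cell. It draws the label $\zeta=(u,z)$ of that cell with probability $Z_\zeta\,\mu(\zeta)$, where $Z_\zeta=\frac12(1+z_i/\alpha)$, and reveals $z_i$.
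\end{itemize}
Let $\Prob_0$ and $\Prob_\ba$ be the transcript laws under this oracle, with the algorithm cut off after $q$ queries.

To compare the two oracles, condition on the past and on the full labels of the $t\le q$ touched cells of the queried table. Suppose that $t_\zeta$ of them have label $\zeta$. Under the real oracle, the likelihood of the past depends only on the labels of touched cells. The remaining labels are therefore still uniformly arranged, and an untouched cell has label $\zeta$ with probability $(M\mu(\zeta)-t_\zeta)/(M-t)$. This law is within $t/M$ of $\mu$ in total variation, which handles evaluations of $\cZ$.

A real call to $G$ returns a specified untouched cell with label $\zeta$ with probability
\[
\frac{M\mu(\zeta)-t_\zeta}{M-t}\cdot\frac{Z_\zeta}{M}\le\frac{Z_\zeta\,\mu(\zeta)}{M-t},
\]
and the right side is the ideal probability. The total variation distance thus equals the real probability of returning a touched cell, which is at most $tK/M$. Coupling the oracles query by query shows that the transcripts differ with probability at most $q^2K/M=o(1)$.

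\paragraph{Sensor family: relative entropy.}
Under the ideal oracle, a call to $G$ returns a uniform point of the untouched cells and an independent bit. This bit equals one with probability $\frac12(1+1/\alpha)\alpha=(1+\alpha)/2$ for either type of table. Calls to $G$ therefore contribute nothing. The same is true of evaluations of $\cZ$ whose bit is already known.

Any other evaluation reveals a new bit $z_j$ of some cell. If that cell was first touched by $G$, its label law was reweighted only through the bit revealed at that time. So in every case, given the past and the sign $u$ of the cell, the new bit equals one with probability $\alpha(1+\vartheta uy_j)$. Given the past alone, this probability is $\alpha$ under $\Prob_0$, and is some $\alpha'$ with $|\alpha'-\alpha|\le\alpha\theta$ under $\Prob_\ba$. Since $\alpha\le1/4$ and $\theta\le1/2$, we have $\alpha/2\le\alpha'\le3/8$. By \eqref{eq:ber}, the contribution is at most
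\[
\frac{\alpha^2\theta^2}{(\alpha/2)(5/8)}\le4\alpha\theta^2=\beta .
\]
This completes the proof. \qed

\end{document}
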